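# Exact rate of normal approximation for the integrated square error under martingale difference errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated square error of a linear regression estimator with regular local weights, bandwidth $h$ and a fixed design in $[0,1]^d$, when the bias is at most of order $(nh^d)^{-1/2}$. The errors form a martingale difference array with nonrandom conditional variances bounded away from zero and bounded conditional moments of order $p>2$. The worst-case Kolmogorov distance to the normal laws is shown to have exact order
$$\min\{1,\ h^{d/2}+(nh^d)^{-1/2}+n^{1-p/2}h^{-dp/4}\}.$$
For independent errors the middle term is absent. We produce it with martingale differences that have Gaussian marginals and independent absolute values. In particular, the worst-case rate under martingale errors is never better than $n^{-1/4}$.

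*2020 Mathematics Subject Classification.* Primary 60F05; Secondary 60G42, 62G08.

*Keywords.* Integrated square error; martingale differences; quadratic forms; Berry–Esseen bounds; lower bounds.

## 1. Introduction

Suppose that we observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
at nonrandom points $x_i\in[0,1]^d$. A linear estimator of $f$ and its integrated square error are given by
$$\hat f_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad I_n=\int_{[0,1]^d}(\hat f_n(x)-f(x))^2dx. \tag{1.2}$$
The points, the nonrandom weights $W_i$ and the errors may all depend on $n$.

Hall [8] proved central limit theorems for $I_n$ in the kernel case, and Ioannides [10] considered general weights with independent errors. Miao, Ye and Zhang [11] passed to arrays of martingale differences with nonrandom conditional variances and bounded conditional moments of order $p\in(2,4]$. We ask how accurate the normal approximation can be over their class of errors, and whether giving up independence has a cost.

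For linear statistics the cost is small. For a standardized sum of such errors, the bounds of Renz [14] and Fan [4] lose at most a logarithm against the independent case. Bolthausen's slow rate $n^{-1/4}$ [1] concerns a larger class, in which only unconditional third moments are bounded.

For quadratic forms in i.i.d. variables, Götze and Tikhomirov obtained optimal bounds with three moments when the diagonal vanishes [6], and with six moments in the presence of a diagonal [7]. Privault and Serafin [13] improved these bounds, and Dung [3] treated a vanishing diagonal under low moments. For quadratic forms in martingale differences, Giraitis, Taniguchi and Taqqu [5] proved asymptotic normality when the diagonal is asymptotically negligible. We know of no earlier sharp rate in the martingale case.

Under the regularity and bias conditions of Section 2, we find the exact worst-case rate for both martingale and independent errors, for every $p>2$. The two rates can differ by a power of $n$. The reason is that the conditional skewness of an error couples the diagonal and off-diagonal parts of $I_n$. This skewness can be chosen from the past so that its effects accumulate, and no change of location or scale then removes them.

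Section 2 contains the statements and Section 3 the proofs. Throughout, $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. The positive constants $c,C$ depend only on the fixed parameters in the assumptions and may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. All estimates are for sufficiently large $n$.

## 2. Main results

Fix $d\ge1$, $p>2$, $M>E|Z|^p$ and $C_0\ge1$. Distances in $[0,1]^d$ are taken in the maximum norm. Put
$$k_{ij}=\int W_i(x)W_j(x)dx,\qquad \beta_i=\int W_i(x)(E\hat f_n(x)-f(x))dx.$$
We work under four assumptions.

**(A)** $\varepsilon_i=\sigma_i\xi_i$, where the $\sigma_i\in[C_0^{-1},C_0]$ are constants and, with $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$,
$$E(\xi_i|\mathcal F_{i-1})=0,\qquad E(\xi_i^2|\mathcal F_{i-1})=1,\qquad E(|\xi_i|^p|\mathcal F_{i-1})\le M\quad a.s.$$
The class of such vectors $\xi$ is denoted by $\mathcal M_n$, and the subclass with independent coordinates by $\mathcal I_n$.

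**(B)** $h=h_n\to0$ and $nh^d\to\infty$.

**(C)** $\sup_x|E\hat f_n(x)-f(x)|\le C_0(nh^d)^{-1/2}$.

**(D)** The weights and the design satisfy:

(i) $|W_i(x)|\le C_0(nh^d)^{-1}\mathbf 1(|x-x_i|\le C_0h)$;

(ii) each cube of side $h$ contains at most $C_0nh^d$ design points;

(iii) $\sum_jk_{ij}^2\ge (C_0n^3h^d)^{-1}$ for each $i$.

The order of the observations need not be related to the positions of the design points.

**Remark 2.1.** Suppose that each cube of side $h$ in $[0,1]^d$ contains $\asymp nh^d$ design points. Take Nadaraya–Watson weights with a bounded, nonnegative, compactly supported kernel that is bounded away from zero on $[-1,1]^d$. Then (D) holds. Indeed, $\sum_jk_{ij}=\int W_i\ge c/n$, and this sum has at most $Cnh^d$ nonzero terms, so (iii) follows from the Cauchy–Schwarz inequality. For these weights, (C) holds if $f$ is constant, or if $f$ is Lipschitz and $nh^{d+2}=O(1)$.

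Define
$$s_n^2=2\sum_{i,j}\sigma_i^2\sigma_j^2k_{ij}^2+4\sum_i\sigma_i^2\beta_i^2,\qquad T_n=\frac{I_n-EI_n}{s_n},\qquad L_n=n^{1-p/2}h^{-dp/4}.$$
Thus $s_n^2$ is the variance of $I_n$ under independent Gaussian errors. For a random variable $X$, let
$$\Delta(X)=\sup_x|\mathbb P(X\le x)-\Phi(x)|,\qquad \Delta_*(X)=\inf_{\mu\in\mathbb R,\ s>0}\Delta\Big(\frac{X-\mu}{s}\Big).$$
A lower bound for $\Delta_*$ applies to every nonrandom centring and scaling, even one that uses the law of the errors.

**Theorem 2.2.** *Assume (B)–(D) and fix the constants $\sigma_i$ in (A). There is $\xi\in\mathcal M_n$ such that each $\xi_i$ is standard normal, each $|\xi_i|$ is independent of $\mathcal F_{i-1}$, and*
$$\Delta_*(I_n)\ge c\big(h^{d/2}+(nh^d)^{-1/2}\big)\ge cn^{-1/4}.$$

**Theorem 2.3.** *Under (A)–(D),*
$$\sup_{\xi\in\mathcal M_n}\Delta(T_n)\asymp\sup_{\xi\in\mathcal M_n}\Delta_*(I_n)\asymp\min\{1,\ h^{d/2}+(nh^d)^{-1/2}+L_n\}.$$

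**Theorem 2.4.** *Under (A)–(D),*
$$\sup_{\xi\in\mathcal I_n}\Delta_*(I_n)\asymp\min\{1,\ h^{d/2}+L_n\},$$
*and this order is attained by vectors with i.i.d. coordinates.*

The last two theorems immediately give the range of the central limit theorem.

**Corollary 2.5.** *Assume (B)–(D). If $L_n\to0$, then $T_n\xrightarrow{d}N(0,1)$ for every array satisfying (A). Otherwise there is such an array, with $\xi_1,\dots,\xi_n$ i.i.d. for each $n$, for which no nonrandom affine normalization of $I_n$ converges to $N(0,1)$.*

**Remark 2.6.** Our condition (D)(iii) replaces D(vi) of [11], which requires $u_nn^2h^3\to\infty$ for $d=1$ and $u_n=\sum_{j<i}k_{ij}^2$. Some replacement is necessary. Conditions D(i) and D(ii) of that paper give $|k_{ij}|\le C(nh)^{-2}$ and $\sum_{i,j}|k_{ij}|\le C$. Hence $u_nn^2h^3\le Ch\to0$, so those three conditions cannot hold together.

The bandwidth condition $nh^{3/2}\to\infty$ of [11] is exactly $L_n\to0$ for $d=1$ and $p=3$. For the weights of Remark 2.1 and errors in (A), it is not sufficient for asymptotic normality when $p<3$, and not necessary when $p>3$.

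**Remark 2.7.** Let $h^d=n^{-\beta}$ with $0<\beta<1$. The martingale rate is polynomially slower than the independent one exactly when $1/2<\beta<2(p-3)/(p-2)$, which requires $p>10/3$. Here are two cases with $p=4$.

- For $d=1$ and $h=n^{-3/5}$, the independent rate is $n^{-3/10}$ and the martingale rate is $n^{-1/5}$.
- For $d=4$ and $h=n^{-1/6}$, the rate-optimal bandwidth for Lipschitz functions, the two rates are $n^{-1/3}$ and $n^{-1/6}$.

When (C) permits $h^d=n^{-1/2}$, the barrier $n^{-1/4}$ is reached for all $p\ge10/3$.

**Remark 2.8.** The lower bounds hold for each system of weights satisfying the assumptions. The examples are triangular arrays, as allowed in [11]. We make no claim of sharpness for one fixed stationary sequence.

## 3. Proofs of main results

Write
$$H=h^d,\qquad m=nH,\qquad \alpha=(nm)^{-1/2},\qquad L=L_n=n\alpha^{p/2}.$$
We shall often use $m\alpha=H^{1/2}$, $n\alpha=H^{-1/2}$ and $n^{1/2}\alpha=m^{-1/2}$.

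Let $a_{ij}=\sigma_i\sigma_jk_{ij}/s_n$, $A=(a_{ij})$ and $b_i=\sigma_i\beta_i/s_n$. Expanding the square in (1.2) gives
$$T_n=T(\xi):=\xi^{\top}A\xi-\operatorname{tr}A+2b^{\top}\xi=\sum_{i=1}^n\{2R_i\xi_i+a_{ii}(\xi_i^2-1)\}, \tag{3.1}$$
where $R_i=b_i+\sum_{j<i}a_{ij}\xi_j$. The summands are martingale differences.

Let $g$ be a standard Gaussian vector independent of $\xi$. Then $T(g)$ has mean $0$ and variance $1$. The vectors $X^{(i)}=(\xi_1,\dots,\xi_i,g_{i+1},\dots,g_n)$ belong to $\mathcal M_n$, and
$$\begin{aligned}T(X^{(i)})&=U_i+2V_i\xi_i+a_{ii}(\xi_i^2-1),\\ T(X^{(i-1)})&=U_i+2V_ig_i+a_{ii}(g_i^2-1).\end{aligned} \tag{3.2}$$
Here $V_i=R_i+\sum_{j>i}a_{ij}g_j$, and $U_i$ depends only on $\xi_1,\dots,\xi_{i-1},g_{i+1},\dots,g_n$. By Burkholder's inequality [9] and Minkowski's inequality, for all constants $c_l$ and all $\xi\in\mathcal M_n$,
$$\Big\|c_0+\sum_{l\ge1}c_l\xi_l\Big\|_p\le C\Big(\sum_{l\ge0}c_l^2\Big)^{1/2}. \tag{3.3}$$

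The independent case rests on the following known bound.

**Proposition 3.1.** [2, Theorem 2.6] *Let $(\zeta_k)$ be a centred $\ell$-dependent random field on a finite subset of $\mathbb Z^d$, with $\operatorname{Var}\sum_k\zeta_k=1$. Then $\Delta(\sum_k\zeta_k)\le75(10\ell+1)^{2d}\sum_kE|\zeta_k|^3$.*

Set $N_i=\{j:|x_i-x_j|\le2C_0h\}$. By (D)(ii) there is an integer $K\le Cm$ such that each $N_i$ meets $N_j$ for at most $K$ indices $j$. In particular $|N_i|\le K$.

**Lemma 3.2.** *The matrix $A$ is positive semidefinite, $a_{ij}=0$ for $j\notin N_i$, and*
$$|a_{ij}|\le C\alpha,\quad a_{ii}\ge c\alpha,\quad \sum_ja_{ij}^2\asymp\frac1n,\quad |b_i|\le Cn^{-1/2},\quad \|A\|_{\rm op}\le CH^{1/2}.$$

*Proof.* The matrix $A$ is a Gram matrix. By (D)(i), $|k_{ij}|\le C\alpha^2\mathbf 1(j\in N_i)$. Together with (D)(iii), this gives $\sum_jk_{ij}^2\asymp\alpha^2/n$. By (C), $|\beta_i|\le C\alpha n^{-1/2}$. Thus $s_n\asymp\alpha$, which proves the first, third and fourth estimates. The last follows from $\sum_j|a_{ij}|\le Cm\alpha$. Finally, $a_{ij}^2\le a_{ii}a_{jj}$ yields $c/n\le Cm\alpha\,a_{ii}$, that is, $a_{ii}\ge c\alpha$. □

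**Lemma 3.3.** *We have $\Delta(T(g))\le CH^{1/2}$, and $\Delta_*(T(\xi))\le C(H^{1/2}+L)$ for $\xi\in\mathcal I_n$.*

*Proof.* For the second assertion we may assume $L\le1$. Put $B=\alpha^{-1/2}$, so that $nB^{-p}=L$, and define
$$\bar\xi_i=\xi_i\mathbf 1(|\xi_i|\le B),\qquad e_i=E\bar\xi_i,\qquad \eta_i=\bar\xi_i-e_i,\qquad v_i=E\eta_i^2.$$
Then $\mathbb P(\bar\xi\ne\xi)\le ML$, $|e_i|\le MB^{1-p}\le Mn^{-1/2}$ and $1/2\le v_i\le1$. Also $E|\eta_i|^q\le C(1+B^{q-p})$ for $q=3,4,6$. Since $B^{3-p}=m^{1/2}H^{1/4}L$, we have $E|\eta_i|^3\le Cm^{1/2}$. Now
$$T(\bar\xi)-ET(\bar\xi)=\sum_i\{2S_i\eta_i+a_{ii}(\eta_i^2-v_i)\},\qquad S_i=(b+Ae)_i+\sum_{j<i}a_{ij}\eta_j .$$
The products $\eta_i\eta_j$, $j<i$, are orthogonal to each other and to all functions of one coordinate. So the variance of this sum is at least $4\sum_{j<i}a_{ij}^2v_iv_j\ge c$.

Cover $[0,1]^d$ by a grid of at most $C/H$ half-open cubes of side $2C_0h$. Let $\zeta_k$ collect the summands whose design point lies in cube $k$. This field is $2$-dependent, and each $\zeta_k$ has at most $Cm$ summands. Rosenthal's inequality gives
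$$E|S_i|^3\le C(n^{-3/2}+m^{3/2}\alpha^3)\le Cn^{-3/2}.$$
Its martingale version [9], applied to the two parts of $\zeta_k$, gives
$$E|\zeta_k|^3\le Cm^{3/2}n^{-3/2}+C\{m\alpha^2(1+B^{4-p})\}^{3/2}+Cm\alpha^3(1+B^{6-p})\le C(H^{3/2}+HL).$$
Proposition 3.1 now proves the second assertion. For the first, take $\eta=g$ and $e=0$. The variance is then $1$, and the same calculation gives $E|\zeta_k|^3\le CH^{3/2}$. □

For martingale errors we need a substitute for the independence of distant blocks. It comes from backward induction, as in stochastic control.

**Lemma 3.4.** *Let $\Lambda_k(\xi)=c_{k0}+\sum_{l\ge1}c_{kl}\xi_l$ be finitely many affine forms in disjoint sets of coordinates. Let $f_k\ge0$ be continuous, with $f_k(y)=O(1+|y|^p)$. Then for every $\xi\in\mathcal M_n$,*
$$E\prod_kf_k(\Lambda_k(\xi))\le\prod_k\ \sup_{\xi'\in\mathcal M_n}Ef_k(\Lambda_k(\xi')).$$

*Proof.* Let $\mathcal P$ be the set of laws with mean $0$, variance $1$ and $p$th absolute moment at most $M$. Define
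$$u_{k,n}=f_k,\qquad u_{k,l-1}(y)=\sup_{\mu\in\mathcal P}\int u_{k,l}(y+c_{kl}x)\,\mu(dx).$$
By induction and Fatou's lemma, these functions are finite and lower semicontinuous. At each step at most one factor of
$$\prod_ku_{k,l}\Big(c_{k0}+\sum_{1\le j\le l}c_{kj}\xi_j\Big)$$
changes, so this product is a supermartingale in $l$. The expectation in the lemma is therefore at most $\prod_ku_{k,0}(c_{k0})$.

A supremum of lower semicontinuous functions on $\mathbb R$ equals the supremum of a countable subfamily. Hence, for fixed $k$, an almost maximizing $\mu$ can be chosen measurably in $y$ at each step. These choices define elements $\xi'\in\mathcal M_n$ for which $Ef_k(\Lambda_k(\xi'))$ is arbitrarily close to $u_{k,0}(c_{k0})$. □

The next lemma measures the smoothing supplied by the Gaussian coordinates in (3.2). Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$ and the $g_j$ with $j>i$, $j\in N_i$. Then $V_i$ is $\mathcal G_i$-measurable.

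**Lemma 3.5.** *Let $H^{1/2}\le\delta\le1$, $x\in\mathbb R$, $F(u)=\Phi((u-x)/\delta)$ and $G_i(y)=E(F(U_i+y)|\mathcal G_i)$. There is a $\mathcal G_i$-measurable $\tau_i\ge\delta$ such that*
$$\|G_i^{(k)}\|_\infty\le C\tau_i^{-k},\qquad k=1,2,3, \tag{3.4}$$
*and, for real $0\le q\le p$ and $0\le k\le3$,*
$$E\big(|\sqrt nV_i|^q\tau_i^{-k}\big)\le C(\delta^2+1-i/n)^{-k/2}. \tag{3.5}$$

*Proof.* Let $J=\{j>i:j\notin N_i\}$, and let $A_J$ be the corresponding principal submatrix of $A$. Given $\mathcal G_i$, the variable $U_i$ is a constant plus $g_J^{\top}A_Jg_J+2w^{\top}g_J$, where $w$ is $\mathcal G_i$-measurable. With $\Lambda_j=(b+AX^{(i)})_j$, put
$$Q=\operatorname{tr}A_J^2+\sum_{j\in J}w_j^2=E\Big(\sum_{j\in J}\Lambda_j^2\,\Big|\,\mathcal G_i\Big),\qquad \tau_i^2=\delta^2+Q.$$
Diagonalize $A_J$ and use
$$|Ee^{\mathrm it(\lambda Z^2+2vZ)}|=(1+4t^2\lambda^2)^{-1/4}\exp\Big(-\frac{2t^2v^2}{1+4t^2\lambda^2}\Big).$$
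Since $\|A_J\|_{\rm op}\le C\delta$ and $\log(1+u)\ge u/(1+u)$, Fourier inversion gives
$$\|G_i^{(k)}\|_\infty\le\int|t|^{k-1}\exp\Big(-\frac{\delta^2t^2}2-\frac{Qt^2}{1+C\delta^2t^2}\Big)dt.$$
The range $|t|\le1/\delta$ contributes at most $C\tau_i^{-k}$. The rest contributes at most $C\delta^{-k}e^{-cQ/\delta^2}\le C\tau_i^{-k}$. This proves (3.4).

For any $\xi'\in\mathcal M_n$, the variable $\sqrt n(b+A\xi')_j$ has second moment at least $c$. By (3.3), its $p$th absolute moment is at most $C$. As $p>2$, the Paley–Zygmund inequality gives a constant $c_1>0$ with
$$\sup_{\xi'\in\mathcal M_n}E\exp\{-n(b+A\xi')_j^2\}\le e^{-c_1}.$$

The set $J'=\{j>i:N_j\cap N_i=\emptyset\}\subset J$ has at least $n-i-K$ elements. Greedy colouring splits it into $K$ classes $J_1,\dots,J_K$, possibly empty, within each of which the sets $N_j$ are disjoint. Write $\Gamma=|\sqrt nV_i|^q$. Lemma 3.4, applied to $X^{(i)}$, and (3.3) give
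$$E\Big(\Gamma\exp\Big\{-n\sum_{j\in J_l}\Lambda_j^2\Big\}\Big)\le Ce^{-c_1|J_l|}.$$
By the conditional Jensen inequality and then Hölder's inequality with $K$ factors,
$$E(\Gamma e^{-nQ/K})\le E\Big(\Gamma\exp\Big\{-\frac nK\sum_{j\in J'}\Lambda_j^2\Big\}\Big)\le Ce^{-c_1(n-i)/K}.$$
Put $u=1-i/n$. Since $K/n\le C\delta^2$, it follows that $E(\Gamma;\,Q\le c_1u/2)\le Ce^{-cu/\delta^2}$. Therefore
$$E(\Gamma\tau_i^{-k})\le C(\delta^2+u)^{-k/2}+C\delta^{-k}e^{-cu/\delta^2},$$
which implies (3.5). □

The upper bound uses Lindeberg replacement. As in Bolthausen's treatment of sums [1], a concentration probability is controlled by the distance being estimated.

**Lemma 3.6.** *We have $\bar\Delta:=\sup_{\xi\in\mathcal M_n}\Delta(T(\xi))\le C(H^{1/2}+m^{-1/2}+L)$.*

*Proof.* For $p=4$ we have $L=1/m$, so this case implies the cases $p>4$. Assume $p\le4$ and put $\delta=H^{1/2}+m^{-1/2}+L$. We may suppose $\delta\le1$. Note that $n\delta^4\ge1$.

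The smoothing inequality [1, Lemma 1] states that $\Delta(X)\le2\Delta(X+\delta Z)+C\delta$ when $Z$ is independent of $X$. With Lemma 3.3 it gives
$$\Delta(T(\xi))\le C\delta+2\sup_x\sum_{i=1}^n|EF(T(X^{(i)}))-EF(T(X^{(i-1)}))|, \tag{3.6}$$
where $F$ is as in Lemma 3.5.

Put $r=\min(p,3)$. If $\|G^{(k)}\|_\infty\le C\tau^{-k}$ for $k=1,2,3$, then
$$\Big|G(y+z)-G(0)-(y+z)G'(0)-\Big(\frac{y^2}2+\mathbf 1_{p>3}\,yz\Big)G''(0)\Big|\le C\Big(\Big|\frac y\tau\Big|^r+\Big|\frac z\tau\Big|^{p/2}\Big). \tag{3.7}$$
To see this, rescale to $\tau=1$ and combine
$$\begin{aligned}
|G(y+z)-G(y)-zG'(y)|&\le C\min(|z|,z^2)\le C|z|^{p/2},\\
|G(y)-G(0)-yG'(0)-y^2G''(0)/2|&\le C\min(y^2,|y|^3)\le C|y|^r,\\
|z|\,|G'(y)-G'(0)-\mathbf 1_{p>3}\,yG''(0)|&\le C|z||y|^{r(p-2)/p}\le C(|z|^{p/2}+|y|^r).
\end{aligned}$$
In the last line the exponent $r(p-2)/p$ lies in $(0,1]$ if $p\le3$ and in $(1,3/2]$ if $p>3$. The final step there is Young's inequality.

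In the $i$th term of (3.6), integrate out the $g_j$ with $j>i$, $j\notin N_i$. Apply (3.7) to $G_i$ with $y=2V_i\xi_i$ and $z=a_{ii}(\xi_i^2-1)$, and again with $g_i$ in place of $\xi_i$. The conditional law of $\xi_i$ given $\mathcal G_i$ is its conditional law given $\mathcal F_{i-1}$. So all polynomial terms cancel except $yz$, and the $i$th term is at most
$$CE(|V_i|^r\tau_i^{-r})+C\alpha^{p/2}E\tau_i^{-p/2}+C\mathbf 1_{p>3}\,\alpha E|V_iG_i''(0)|. \tag{3.8}$$

Since $n\delta^2\ge1$,
$$\frac1n\sum_{i=1}^n(\delta^2+1-i/n)^{-k/2}\le C_k\begin{cases}1,&k<2,\\ \log(2/\delta),&k=2,\\ \delta^{2-k},&k>2.\end{cases} \tag{3.9}$$
By (3.5), the first terms in (3.8) sum to at most $C(n\delta^2)^{1-r/2}\le Cm^{1-r/2}$. This is at most $C\delta$, because $m^{-1/2}\le\delta$ and $m^{1-p/2}=LH^{1-p/4}\le L$. The second terms sum to at most $CL$ if $p<4$, and to at most $Cm^{-1}\log(2/\delta)\le Cm^{-1/2}$ if $p=4$.

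For the third terms, a direct use of (3.4) would lose a logarithm. We use instead that $G_i'\ge0$. The polynomial $G_i'(0)+yG_i''(0)+y^2\|G_i'''\|_\infty/2$ is then nonnegative on $\mathbb R$, which yields Glaeser's inequality
$$G_i''(0)^2\le2G_i'(0)\|G_i'''\|_\infty\le C\tau_i^{-3}G_i'(0).$$
By (3.2), $E(T(X^{(i-1)})-U_i)^2\le C/n$. As $X^{(i-1)}\in\mathcal M_n$, for every $y$ we have
$$\mathbb P(|U_i-y|\le\delta)\le\mathbb P(|T(X^{(i-1)})-y|\le2\delta)+\frac C{n\delta^2}\le2\bar\Delta+C\delta.$$
Hence $EG_i'(0)=\delta^{-1}E\phi((U_i-x)/\delta)\le C(1+\bar\Delta/\delta)$. The Cauchy–Schwarz inequality, (3.5) and (3.9) now give
$$\alpha\sum_iE|V_iG_i''(0)|\le C\alpha\sum_i\{E(V_i^2\tau_i^{-3})\}^{1/2}\{EG_i'(0)\}^{1/2}\le Cm^{-1/2}(1+\bar\Delta/\delta)^{1/2}.$$
Taking the supremum over $\xi$ in (3.6), we obtain $\bar\Delta/\delta\le C+C(1+\bar\Delta/\delta)^{1/2}$. Thus $\bar\Delta\le C\delta$. □

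One test function serves for all the lower bounds. Fix an odd, smooth, compactly supported $\psi$ that vanishes on $[-2,2]$ and satisfies $EZ\psi(Z)=0$ and $EZ^3\psi(Z)=1$. It exists because $x\phi(x)$ and $x^3\phi(x)$ are linearly independent on $(2,3)$. Oddness and integration by parts give
$$E\psi(Z)=E\psi'(Z)=E\psi''(Z)=0,\qquad E\psi'''(Z)=1. \tag{3.10}$$

**Lemma 3.7.** *For every random variable $X$, $|E\psi(X)|\le C\{\Delta_*(X)+\Delta(X)^2\}$.*

*Proof.* Since $\psi$ is bounded, we may assume that $\Delta(X)$ is small. The infimum defining $\Delta_*(X)$ may be restricted to pairs with $\Delta((X-\mu)/s)\le\Delta(X)$. For such a pair, $\Delta(\mu+sZ)\le2\Delta(X)$. Comparing distribution functions at $0$ and $1$ gives $|\mu|+|s-1|\le C\Delta(X)$.

By (3.10), the function $(\mu,s)\mapsto E\psi(\mu+sZ)$ and its gradient vanish at $(0,1)$. So $|E\psi(\mu+sZ)|\le C\Delta(X)^2$. It remains to use
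$$|E\psi(X)-E\psi(\mu+sZ)|\le\|\psi'\|_{L^1}\,\Delta((X-\mu)/s)$$
and take the infimum. □

The next lemma is a one-term Edgeworth expansion of a familiar kind; compare [12].

**Lemma 3.8.** *We have $E\psi(T(g))\asymp H^{1/2}$ and $\Delta_*(T(g))\ge cH^{1/2}$.*

*Proof.* For $j\ge2$, the cumulants of $T(g)$ are $\kappa_j=2^{j-1}(j-1)!(\operatorname{tr}A^j+j\,b^{\top}A^{j-2}b)$. By Lemma 3.2, $\kappa_j/j!\le C(CH^{1/2})^{j-2}$ and
$$\kappa_3\ge8\operatorname{tr}A^3\ge8(\operatorname{tr}A^2)^2/\operatorname{tr}A\ge cH^{1/2}.$$
For all real $t$,
$$Ee^{\mathrm itT(g)}=e^{-t^2/2}\{1+\kappa_3(\mathrm it)^3/6\}+O(H(1+t^8)).$$
This follows from the cumulant series when $|t|\le H^{-1/8}$ and is trivial otherwise. Fourier inversion and (3.10) give $E\psi(T(g))=\kappa_3/6+O(H)$. Lemmas 3.3 and 3.7 give the second assertion. □

**Proof of Theorem 2.2.** We keep the early errors independent and Gaussian, and alter the late ones according to the current value of the statistic. Bolthausen [1] used this idea for sums. Here only signs are altered, and the rule also follows the sign of $R_i$.

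Let $\omega(x)=\operatorname{sgn}(x)\operatorname{sgn}(x^2-2\log2)$, with $\operatorname{sgn}0=0$. This function is odd, and direct integration gives
$$EZ\omega(Z)=0,\qquad \gamma:=EZ^3\omega(Z)=\frac{4\log2}{\sqrt{2\pi}}>0.$$
Given $\mathcal F_{i-1}$, let $\xi_i$ have density
$$\phi(x)\{1+\theta_i\omega(x)\},$$
where $\theta_i\in[-1,1]$ is $\mathcal F_{i-1}$-measurable. The conditional mean is $0$, and the conditional law of $|\xi_i|$ is that of $|Z|$. Thus $|\xi_i|$ is independent of $\mathcal F_{i-1}$, and $\xi\in\mathcal M_n$ for every $p$. Lemma 3.6 with $p=4$ gives
$$\Delta(T(\xi))\le C(H^{1/2}+m^{-1/2}). \tag{3.11}$$

We now choose the $\theta_i$. Let $\nu\in(0,1)$ be a small constant. Until it is fixed, $c$ and $C$ do not depend on it. Put $n_0=n-\lfloor\nu n\rfloor$ and $J=\{n_0+1,\dots,n\}$. Take $\theta_i=0$ for $i\le n_0$, and let $S$ be the sum of the first $n_0$ terms in (3.1). Then $ES^2\le ET(g)^2=1$, so $\mathbb P(|S|\le2)\ge3/4$. For $i\in J$ define recursively
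$$\theta_i=\operatorname{sgn}(R_i\psi''(S))-q_i\mathbf 1(|S|\le2),\qquad q_i=\frac{E\operatorname{sgn}(R_i\psi''(S))}{\mathbb P(|S|\le2)}.$$
Since $\psi''$ vanishes on $[-2,2]$, we have $|q_i|\le1/3$, $|\theta_i|\le1$ and
$$\theta_iR_i\psi''(S)=|R_i\psi''(S)|. \tag{3.12}$$
Moreover $E\theta_i=0$, so every $\xi_i$ is standard normal.

By (3.2), a second-order Taylor expansion and the properties of $\omega$,
$$\begin{aligned}
E\psi(T(\xi))-E\psi(T(g))&=\sum_{i\in J}E\,\theta_i\int\psi\big(U_i+2V_ix+a_{ii}(x^2-1)\big)\omega(x)\phi(x)dx\\
&=2\gamma\sum_{i\in J}a_{ii}E\{\theta_iV_i\psi''(U_i)\}+O(n^{-1/2}).
\end{aligned} \tag{3.13}$$
Here each remainder is at most $C(E|V_i|^3+\alpha^3)\le Cn^{-3/2}$.

For each vector $X^{(i)}$, the martingale differences in (3.1) have second moments at most $C/n$. Hence
$$\|T(\xi)-S\|_2+\|U_i-S\|_2\le C\sqrt\nu,\qquad i\in J. \tag{3.14}$$
The variable $V_i-R_i$ is centred and independent of $\mathcal F_{i-1}$. So (3.12) and (3.14) imply
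$$E\{\theta_iV_i\psi''(U_i)\}\ge E|R_i\psi''(S)|-C\sqrt{\nu/n}. \tag{3.15}$$

To bound the main term, put $\rho_i^2=\sum_{j<i}a_{ij}^2$. If a pair of indices meets $J$, its larger member lies in $J$. Therefore
$$\sum_{i\in J}\rho_i^2\ge\frac12\sum_{i\in J}\sum_{j\ne i}a_{ij}^2\ge\frac{c|J|}n.$$
As $\rho_i^2\le C/n$, at least $c|J|$ indices $i\in J$ satisfy $\rho_i^2\ge c/n$.

For each of these indices, $(R_i-b_i)/\rho_i$ is a martingale sum with total conditional variance $1$. The conditional fourth moments of its increments add up to at most $C/m$. By the martingale central limit theorem [9, Corollary 3.1], it is asymptotically standard normal along any choice of such indices. Thus $\mathbb P(|R_i|\le un^{-1/2})\le Cu+o(1)$ for $u>0$, uniformly over them.

By (3.11) and (3.14), $E|\psi''(S)|\ge\frac12E|\psi''(Z)|>0$ when $\nu$ is small and $n$ is large. Taking $u$ to be a small constant, we get for these indices
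$$E|R_i\psi''(S)|\ge un^{-1/2}\big\{E|\psi''(S)|-\|\psi''\|_\infty\mathbb P(|R_i|\le un^{-1/2})\big\}\ge cn^{-1/2}.$$
Since $a_{ii}\asymp\alpha$, (3.13) and (3.15) yield
$$E\psi(T(\xi))-E\psi(T(g))\ge(c-C\sqrt\nu)|J|\alpha n^{-1/2}-Cn^{-1/2}.$$
Now fix $\nu$ sufficiently small. Because $m=o(n)$, the right side is at least $cm^{-1/2}$. Lemma 3.8 gives $E\psi(T(\xi))\ge c(H^{1/2}+m^{-1/2})$. By Lemma 3.7 and (3.11), a lower bound of the same order holds for $\Delta_*(T(\xi))=\Delta_*(I_n)$. Finally, $H^{1/2}+m^{-1/2}\ge2n^{-1/4}$. □

**Proof of Theorem 2.4.** Lemma 3.3 gives the upper bound, and Lemma 3.8 gives the lower bound $cH^{1/2}$. It remains to produce the term $L$.

Let $\ell=\min(L,\ell_0)$ and $B=\vartheta\alpha^{-1/2}$, where $\vartheta$ and then $\ell_0\le1/2$ will be chosen small. Take i.i.d. variables $\chi_i\in\{0,\pm1\}$, independent of $g$, with $\mathbb P(\chi_i=1)=\mathbb P(\chi_i=-1)=\ell/(2n)$. In this proof we set
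$$\xi_i=\varsigma g_i+B\chi_i,\qquad \varsigma^2=1-B^2\ell/n=1-\vartheta^2\ell H^{1/2}.$$
These variables are i.i.d. with mean $0$ and variance $1$, and $\|\xi_i\|_p\le\|Z\|_p+\vartheta$. So $\xi\in\mathcal I_n$ for small $\vartheta$. By (3.10), $E\psi(Z+u)=u^3/6+O(u^4)$. Since $a_{ii}B^2\asymp\vartheta^2$, we can fix $\vartheta$ so that also
$$E\psi(Z+a_{ii}B^2)\ge c\qquad\text{for all } i. \tag{3.16}$$

Let $\mu$ and $s^2$ be the mean and variance of $T(\varsigma g)$, so that $s\to1$. Put $X=(T(\xi)-\mu)/s$ and $X_0=(T(\varsigma g)-\mu)/s$. The variable $X_0$ is the Gaussian form with coefficients $(\varsigma^2A/s,\varsigma b/s)$, which obey the bounds of Lemma 3.2. Hence the proof of Lemma 3.3 gives $\Delta(X_0)\le CH^{1/2}$, and so $\Delta(X)\le CH^{1/2}+\ell$.

We split $E\psi(X)$ according to the number of nonzero $\chi_i$. The event that there are none contributes $O(H^{1/2})$, and the event that there are at least two contributes $O(\ell^2)$. The event that only $\chi_i$ is nonzero has probability at least $\ell/(2n)$. On it,
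$$X-X_0=s^{-1}\{a_{ii}B^2\pm2B(b+\varsigma Ag)_i\}.$$
The second term in braces has $L^2$ norm at most $CBn^{-1/2}\le CH^{1/4}$. Thus the conditional mean of $\psi(X)$ on this event is $E\psi(Z+a_{ii}B^2)+o(1)$, uniformly in $i$. By (3.16),
$$E\psi(X)\ge c\ell-C\ell^2-CH^{1/2}.$$
For small $\ell_0$, Lemma 3.7 now gives $\Delta_*(I_n)\ge c\min(1,L)-CH^{1/2}$. The larger of this bound and the Gaussian bound $cH^{1/2}$ is at least a constant times $H^{1/2}+\min(1,L)$. □

**Proof of Theorem 2.3.** We have $\Delta_*(I_n)\le\Delta(T_n)\le1$, so Lemma 3.6 gives the upper bounds. The lower bounds follow from Theorems 2.2 and 2.4, because $\mathcal I_n\subset\mathcal M_n$. □

## References

[1] E. Bolthausen, *Exact convergence rates in some martingale central limit theorems*, Ann. Probab. **10** (1982), 672–688.

[2] L. H. Y. Chen, Q.-M. Shao, *Normal approximation under local dependence*, Ann. Probab. **32** (2004), 1985–2028.

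[3] N. T. Dung, *Rates of convergence in the CLT for nonlinear statistics under relaxed moment conditions*, arXiv:1905.07564.

[4] X. Fan, *Exact rates of convergence in some martingale central limit theorems*, arXiv:1608.08887.

[5] L. Giraitis, M. Taniguchi, M. S. Taqqu, *Asymptotic normality of quadratic forms of martingale differences*, Stat. Inference Stoch. Process. **20** (2017), 315–327.

[6] F. Götze, A. N. Tikhomirov, *Asymptotic distribution of quadratic forms*, Ann. Probab. **27** (1999), 1072–1098.

[7] F. Götze, A. N. Tikhomirov, *Asymptotic distribution of quadratic forms and applications*, J. Theoret. Probab. **15** (2002), 423–475.

[8] P. Hall, *Integrated square error properties of kernel estimators of regression functions*, Ann. Statist. **12** (1984), 241–260.

[9] P. Hall, C. C. Heyde, *Martingale Limit Theory and its Application*, Academic Press, New York, 1980.

[10] D. A. Ioannides, *Integrated square error of nonparametric estimators of regression function: The fixed design case*, Statist. Probab. Lett. **15** (1992), 85–94.

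[11] Y. Miao, J. Ye, W. Zhang, *Integrated square error of nonparametric estimators of regression function*, Filomat **37** (2023), 9391–9400.

[12] I. Nourdin, G. Peccati, *Stein's method and exact Berry–Esseen asymptotics for functionals of Gaussian fields*, Ann. Probab. **37** (2009), 2231–2261.

[13] N. Privault, G. Serafin, *Berry–Esseen bounds for functionals of independent random variables*, arXiv:2010.04387.

[14] J. Renz, *A note on exact convergence rates in some martingale central limit theorems*, Ann. Probab. **24** (1996), 1616–1637.
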